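# Beyond the Monte Carlo rate: generalizing bandlimited functions from a proximity graph on an unknown manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximity graph records one bit for each pair of $N$ points sampled from a manifold: whether the two points are close. We ask how well a function can be predicted at every node from this graph and a few labels, when the manifold, its metric and the sampling density are unknown and the nodes carry no features. For real-analytic data of dimension $d\ge2$ and a small fixed connection radius, we prove that the optimal error is $1/N$ up to logarithmic factors, the square of the Monte Carlo rate. A polynomial-time algorithm predicts any bandlimited or analytic function within $\varepsilon$ from $\varepsilon^{-1}(\log\varepsilon^{-1})^{O(d)}$ nodes, of which only $(\log\varepsilon^{-1})^{d+\eta}$ are labeled, for any fixed $\eta>0$. Both counts are nearly optimal for analytic functions. When edges are defined by geodesic distance, the graph also determines the Riemannian metric, and hence the whole Laplace spectrum, with relative error $(\log N)^{O(d)}/N$.

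## 1 Introduction

Graph neural networks (GNNs) are often run on proximity graphs, whose nodes are samples from a latent manifold and whose edges join nearby samples. The node-level task is to extend a function from a few labeled nodes to all the others. Its difficulty depends on two resources: the number of labels and the size of the graph.

Neuman, Wang and Xie [16] approach this task through sampling theory. They construct a GNN that generalizes a bandlimited function on $[-1,1]^d$ within $\varepsilon$ from $O_d((\log\varepsilon^{-1})^d)$ samples, and present it as a first step toward manifolds and the graphs that approximate them. Their construction uses the coordinates of the nodes, a regular lattice, and a filter built from high-order quadrature weights. A random unweighted graph on an unknown manifold offers none of these. We ask whether polylogarithmically many labels still suffice there, and what accuracy a graph with $N$ nodes can support.

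The guarantees we know of stop at $N^{-1/2}$. A graph filter on a random sample is a Monte Carlo quadrature, and this is reflected in the convergence and generalization theory of GNNs [12, 13]. Graph Laplacian spectra are known to converge at rate $N^{-1/(d+4)}$, up to logarithms [3]. When the latent space is a known square with uniform density, the positions can be reconstructed [6, 5], and the best error in [5] is $\sqrt{\log N/N}$ after scaling to unit area. For unknown manifolds, the closest work is that of Huang, Jiradilok and Mossel [8, 9], who recover distances with error $N^{-c/d}$ when edges are drawn independently with a distance-dependent probability. In dimension one, Janssen, Lin and Smith [10] study models in which the order of the nodes can be estimated faster than $N^{-1/2}$ while their positions cannot. These works allow less smoothness, sparser graphs or noisier edges than we do.

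We show that for analytic data and a sharp connection threshold the optimal rate is $1/N$, up to logarithms, in every dimension $d\ge2$. Our contributions are the following.

- From the adjacency matrix alone, we compute in polynomial time node features that agree with a very smooth embedding of the manifold up to $(\log N)^{O(d)}/N$.
- With these features, $(\log N)^{d+\eta}$ random labels determine a bandlimited or analytic function at every node to the same accuracy. This nearly matches the sample count that [16] obtains on a known lattice.
- A geodesic proximity graph determines the Riemannian manifold itself to that accuracy.
- We prove nearly matching lower bounds for both resources.

Notation and the model are in §2, and the theorems and a proof outline are in §3. The upper bounds are proved in §§4–6, and §7 discusses their limits. The appendix contains the technical lemmas and the lower bounds.

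## 2 Preliminaries

Throughout, $d\ge2$ and $\Lambda:=\log N$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the fixed parameters $d,B,B',r,\kappa,\eta$ introduced below. They never depend on $N$, the model or the sample, and $N$ is assumed large in terms of the fixed parameters. The constants $c_d,C_d$ depend only on $d$, and the constant in $O(r)$ only on $d$ and $B$. Euclidean balls are written $\mathbb B(x,s)$. A function is *$B$-analytic* if $|\partial^\alpha u|\le B^{|\alpha|+1}\alpha!$ for all multi-indices $\alpha$.

### 2.1 Proximity graphs on manifolds

**Definition 2.1 (Model).** A *model* consists of a compact connected analytic $d$-manifold $M$ without boundary, a probability measure $\mu$ on $M$, and a symmetric dissimilarity $E:M\times M\to[0,\infty)$. It is *$B$-bounded* if there are at most $B$ charts $\varphi:\mathbb B(0,3)\to M$ such that:

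1. the sets $\varphi(\mathbb B(0,1))$ cover $M$, and the transition maps are $B$-analytic;
2. in each chart, $\mu$ has a $B$-analytic density that is at least $1/B$;
3. in each chart, $E$ is $B$-analytic, $E(x,x)=0$, and $E(x,y)\ge|x-y|^2/B$;
4. $E(x,y)\ge1/B$ whenever $x\in\varphi(\mathbb B(0,2))$ and $y\notin\varphi(\mathbb B(0,3))$.

The expansion $E(x,y)=g_x(y-x,y-x)+O(|y-x|^3)$ defines a Riemannian metric $g$. Distances on $M$ refer to $d_g$. The model is *geodesic* if $E=d_g^2$. Given a positive analytic density, every closed connected analytic Riemannian manifold is a $B$-bounded geodesic model for some $B$. Likewise, every closed connected analytic submanifold of a Euclidean space gives a bounded model with $E(x,y)=|x-y|^2$.

**The graph.** Draw $X_1,\dots,X_N$ independently from $\mu$, and join $i$ and $j$ when $E(X_i,X_j)\le r^2$. Set $s_{ij}=1$ in that case, which includes $i=j$, and $s_{ij}=-1$ otherwise. The radius $r$ is fixed, with $0<r\le r_0(d,B)$.

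**Unit charts.** Given $p\in M$, take a chart with $p\in\varphi(\mathbb B(0,1))$ and compose it with an affine map so that $p=0$ and $g_p=r^2\mathrm{Id}$. In this *unit chart*, Taylor's formula gives
$$r^{-2}E(x,y)=|x-y|^2+O(r)\quad\text{in }C^4(\mathbb B(0,20)^2),\tag{2.1}$$
and the density is a constant multiple of $1+O(r)$ in $C^4$. We choose $r_0$ so small that the finitely many nondegeneracy properties of Euclidean spheres used below survive this perturbation.

### 2.2 Regular functions and sampling

Fix $\kappa\in(1,2)$. A function is *regular* if, in the given charts,
$$|\partial^\alpha u|\le C^{|\alpha|+1}(\alpha!)^\kappa\quad\text{for all }\alpha.$$
A regular function may depend on $N$ and on the sample, but its constant $C$ may not. These Gevrey bounds are preserved by sums, products, derivatives, compositions and integration over a parameter [17]. They are also preserved by the inverse and implicit function theorems, when the relevant Jacobian is bounded below [14]. There are cutoff functions that are regular for all $\kappa>1$ at once, and we use such cutoffs.

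Choose a regular nondecreasing $\vartheta$ with $\vartheta(s)=s$ for $s\ge-1$ and $\vartheta(s)=-2$ for $s\le-3$. Put
$$K:=\vartheta(1-r^{-2}E),\qquad\Sigma:=\{K=0\},\qquad\Sigma_x:=\{y:K(x,y)=0\},\qquad\|u\|_\Sigma:=\sup_\Sigma|u|.$$
Then $K$ is regular and symmetric, and $s_{ij}K(X_i,X_j)=|K(X_i,X_j)|$. By (2.1),
$$|K(x,y)|\asymp\operatorname{dist}(y,\Sigma_x),\qquad\mu\{y:|K(x,y)|\le s\}\lesssim s.\tag{2.2}$$

**Lemma 2.1.** *Let $u$ be regular on $M$ or on $M\times M$.*

(a) *If $S$ is $h$-dense, then $\|u\|_\infty\lesssim\sup_S|u|+\exp(-ch^{-1/\kappa})$.*

(b) $\|\nabla u\|_\infty\le\Lambda^2\|u\|_\infty+N^{-5}$.

(c) *On $M\times M$ we can write $u=u^\Sigma+\omega K$, with $u^\Sigma,\omega$ regular and $\|u^\Sigma\|_\infty=\|u\|_\Sigma$. Hence, for $p\in\Sigma$ and any $q$,*
$$|u(q)-u(p)|\lesssim\Lambda^2\|u\|_\Sigma\operatorname{dist}(p,q)+|K(q)|+N^{-5}.\tag{2.3}$$

A *regular embedding* is a regular map $\Phi:M\to[-1,2]^D$, with $D\lesssim1$, such that
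$$|\Phi(x)-\Phi(x')|\ge c_d\min\{1,d_g(x,x')/r\},\qquad|d\Phi|\le C_d/r.\tag{2.4}$$
Let $\mathcal P_A$ be the set of real trigonometric polynomials, in $D$ or $2D$ variables, of degree at most $\Lambda^2$, whose sine and cosine coefficients at frequency $k$ are bounded by $A\exp(-|k|^{1/\kappa}/A)$. This is a box of dimension $\Lambda^{O(1)}$. For constant $A$, its members are regular.

**Lemma 2.2.** *Let $\Phi$ be a regular embedding. The nearest-point projection $\pi$ onto $\Phi(M)$ is regular on the $c$-neighborhood of $\Phi(M)$. Every regular function $u$ on this neighborhood is within $N^{-5}$, in $C^2$ on the $c/2$-neighborhood, of some $P\in\mathcal P_A$ with $A\lesssim1$ and $\|P\|_\infty\le\|u\|_\infty+N^{-5}$. The same holds for $\Phi\times\Phi$.*

For a regular $u$ on $M$, we call the polynomial obtained from $u\circ\Phi^{-1}\circ\pi$ its *polynomial extension*, and similarly on $M\times M$. Both lemmas are proved in §A.1.

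## 3 Main results

Fix $d\ge2$, $B\ge1$ and $0<r\le r_0(d,B)$, and set
$$\delta_N:=\frac{(\log N)^{150d}}{N}.$$
Our estimators use the fixed parameters and know nothing else about $(M,E,\mu)$.

**Theorem 3.1 (Coordinates from adjacency).** *A deterministic polynomial-time algorithm maps the graph to vectors $Z_1,\dots,Z_N\in\mathbb R^D$ with the following property. For every $B$-bounded model, with probability at least $1-N^{-2}$, there is a regular embedding $\Psi$ such that*
$$\max_i|Z_i-\Psi(X_i)|\le\delta_N.$$

The embedding $\Psi$ depends on the sample, but its regularity constant does not grow with $N$. This is what makes a few labels sufficient.

**Theorem 3.2 (Generalization on an unknown manifold).** *Fix $B'\ge1$ and $\eta\in(0,1)$. A polynomial-time algorithm maps the graph and the labels $f(X_1),\dots,f(X_m)$ to predictions $\hat f_1,\dots,\hat f_N$ with the following property. For every $B$-bounded model, with probability at least $1-N^{-2}-Ce^{-m^c}$,*
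$$\max_i|\hat f_i-f(X_i)|\le\delta_N+C\exp\big(-2m^{1/(d+\eta)}\big)$$
*simultaneously for all $f$ that are $B'$-analytic in the charts.*

In particular, for small $\varepsilon$, all $N$ predictions are within $\varepsilon$ as soon as
$$N\ge\varepsilon^{-1}(\log\varepsilon^{-1})^{151d}\quad\text{and}\quad m\ge(\log\varepsilon^{-1})^{d+\eta}.$$

**Theorem 3.3 (Recovery of the metric).** *There is an estimator that maps the graph to a Riemannian manifold $(M',g')$ with points $X'_1,\dots,X'_N$ and has the following property. For every $B$-bounded geodesic model, with probability at least $1-N^{-2}$, there is a diffeomorphism $F:M\to M'$ with*
$$(1-\delta_N)g\le F^*g'\le(1+\delta_N)g,\qquad\max_id_{g'}(F(X_i),X_i')\le\delta_N.$$
*Moreover, all distances $d_g(X_i,X_j)$ are recovered within $\delta_N$, and all Laplace–Beltrami eigenvalues within a factor $1\pm\delta_N$.*

We make no claim about the running time of this last estimator.

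**Theorem 3.4 (Lower bounds).** *Consider any estimator, possibly randomized, that knows the model and sees the graph and the first $m<N$ labels.*

(a) *For each bounded model and each nonconstant analytic $f$ there is $c_0>0$ such that, for large $N$, the error in estimating $f(X_N)$ is at least $c_0/N$ with probability at least $1/2$. This holds even if $f$ is known. The same is true for estimating $d_g(X_1,X_N)$.*

(b) *On the flat torus, if $1\le m\le N^{1/3}$, some $1$-analytic $f$ forces $\max_i|\hat f_i-f(X_i)|\ge\exp(-C_dm^{1/d})$ with probability at least $1/7$.*

### 3.1 Ramifications of the main results

Theorem 3.2 covers both usual meanings of "bandlimited". Restrictions of Euclidean bandlimited functions to an analytic submanifold are analytic, and so are finite combinations of Laplace eigenfunctions.

Theorem 3.4(a) applies to a learner who knows the geometry, whereas Theorem 3.2 does not use it. Ignorance of the manifold, the dissimilarity and the density therefore costs only logarithmic factors in $N$. The error $\delta_N$ is also far below the spacing $N^{-1/d}$ of the sample.

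The lower bounds apply to every GNN whose input is the graph and the labels. The first stage of our algorithm computes ordinary graph-filter features with accuracy about $N^{-1/2}$, and the remaining stages square that error. The Monte Carlo rate is thus not a limit on the information in the graph.

### 3.2 Proof outline

Counting common neighbors with a few landmarks, as in [6, 5, 8], gives features $Y_i=\Phi(X_i)+O(\Lambda N^{-1/2})$ for a regular embedding $\Phi$. We fit smooth rules that predict adjacency from these features. One linear program then corrects the features and the rules together, so that they reproduce the graph up to the linearization error, which is about $1/N$. Convex feasibility was used for localization in a known geometry in [7].

The main task is to prove that *every* feasible correction is smooth. The errors $u_i=Z_i-\Phi(X_i)$ satisfy one-sided inequalities
$$s_{ij}\big[\xi\cdot u_i+\zeta\cdot u_j+h\big]\ge-t,\qquad t\approx1/N,$$
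where $\xi,\zeta,h$ are regular functions evaluated at $(X_i,X_j)$. Pairs just inside and just outside the threshold act like the cables and struts of a tensegrity [18]. Although each node lies in only polylogarithmically many such pairs, they form short walks on which the two types alternate (§4.1). Summing along a walk cancels all intermediate nodes. This yields an approximate functional equation
$$\xi(x,y)\cdot u(x)+\zeta(x,y)\cdot u(y)+h(x,y)\approx0\qquad\text{on }\Sigma.$$
Using it twice and averaging expresses $u$ through a smooth integral kernel, a classical device for functional equations [11]. Repeating these two steps reduces the nonsmooth part of $u$ to about $t$ (§4.2).

For Theorem 3.3, we prove that the single distance $r$ determines the metric stably. This is a quantitative Riemannian relative of the Beckman–Quarles theorem [1]. Qualitative Riemannian versions are studied in [15].

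## 4 Proof of Theorem 3.1

We use the scales
$$\tau:=\Lambda N^{-1/2},\qquad\rho:=\Lambda^{-4},\qquad\beta:=\rho^{3d},\qquad t:=\beta^{-12}/N=\Lambda^{144d}/N.$$

### 4.1 Alternating walks

Let $V_x=\{y:K(x,y)\ge0\}$. Define the Jaccard similarity $J(x,z)=\mu(V_x\cap V_z)/\mu(V_x\cup V_z)$, and let $\hat J_{ij}$ be the corresponding ratio for the graph neighborhoods of $i$ and $j$.

**Definition 4.1.** Distinct points $X_1,\dots,X_N$ are *typical* if the following hold.

- **(T1)** They are $N^{-1/(2d)}$-dense in $M$.
- **(T2)** $|\hat J_{ij}-J(X_i,X_j)|\le\Lambda^{2/3}N^{-1/2}$ for all $i,j$.
- **(T3)** Whenever $|K(X_i,X_j)|\le\rho^4$ and $s\in\{\pm1\}$, there are nodes $i=k_0,k_1,\dots,k_\ell=j$, with $\ell\le\Lambda$ odd, such that
$$0<(-1)^as\,K(X_{k_a},X_{k_{a+1}})\le t\qquad(0\le a<\ell),$$
and $X_{k_a}$ is within $\rho$ of $X_i$ for even $a$ and within $\rho$ of $X_j$ for odd $a$.

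The next lemma, proved in §A.2, describes how two thin shells cross.

**Lemma 4.1.** *In a unit chart, let $y,y'\in\mathbb B(0,10)$ with $0<\lambda:=|y-y'|\le c_d$. For nonempty intervals $I,I'$, let $\Omega=\{x:K(x,y)\in I,\ K(x,y')\in I'\}$.*

(a) *If $I,I'\subset[-c_d\lambda,c_d\lambda]$, then $|\Omega|\le C_d|I||I'|/\lambda$.*

(b) *If $I$, $I'$, $K(x_0,y)$ and $K(x_0,y')$ all lie in $[-c_d\lambda^2,c_d\lambda^2]$, then $\Omega\cap\mathbb B(x_0,\lambda/2)$ is nonempty and has volume at least $c_d\lambda^{d-3}|I||I'|$.*

**Proposition 4.1.** *The sample is typical with probability at least $1-N^{-2}$.*

*Proof.* Property (T1) follows from a union bound over a covering of $M$, and (T2) from Hoeffding's inequality, since $\mu(V_x)\gtrsim1$. For (T3), fix $i,j,s$ and condition on $X_i,X_j$, with $|K(X_i,X_j)|\le\rho^4$. We show that the walk exists except with probability $\Lambda e^{-\Lambda^2}$. A union bound then finishes the proof.

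*Windows.* Work in the unit chart with $X_i=0$. Choose $y,y^*\in\Sigma_0$ with $|y-X_j|\le\rho^4$ and $|y-y^*|=\rho$. This is possible because $d\ge2$. Define, with indices read modulo 4,
$$\begin{aligned}W_0&=\{x\in\mathbb B(0,\rho):|K(x,y)|\le\rho^3\},&W_1&=\mathbb B(y,\rho^3),\\W_2&=\{x\in\mathbb B(0,\rho):|K(x,y^*)|\le\rho^3\},&W_3&=\mathbb B(y^*,\rho^3).\end{aligned}$$
Let $S_a(z)=\{z':0<(-1)^asK(z,z')\le t\}$. This relation between $z$ and $z'$ is symmetric. We claim that
$$\mu(S_a(z)\cap W_{a+1})\ge\beta t,\qquad\mu(S_a(z)\cap S_a(z'))\lesssim\frac{t^2}{|z-z'|}\qquad(z,z'\in W_a).\tag{4.1}$$
For even $a$, the gradient of $K(z,\cdot)$ on $W_{a+1}$ has length close to 2. Thus $\Sigma_z$ passes within $0.6\rho^3$ of the center of this ball, and the first measure is $\gtrsim t\rho^{3(d-1)}$. For odd $a$, Lemma 4.1(b) with $x_0=0$ shows that it is $\gtrsim t\rho^d$. Both bounds exceed $\beta t$ for large $N$. The second estimate is Lemma 4.1(a) if $t\le c_d|z-z'|$, and follows from (2.2) otherwise.

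*Growth.* Divide the other nodes into $\lceil\Lambda\rceil$ groups of equal size $n\ge N/(2\Lambda)$, discarding any remainder. Then $n\beta t\ge\beta^{-10}$. Set $U_1=S_0(X_i)\cap W_1$ and
$$U_{a+1}=W_{a+1}\cap\bigcup\{S_a(X_k):k\text{ in group }a,\ X_k\in U_a\}.$$
The set $U_a$ depends only on the groups before $a$. Write $p_a=\mu(U_a)$. Since $X_i\in W_0$, we have $p_1\ge\beta t$.

Condition on the groups before $a$, and put $\phi(z)=\mu(U_a\cap S_a(z))$. By (4.1) and the bound $\int_U|z-z'|^{-1}dz'\le C_d|U|^{1-1/d}$,
$$\int_{W_{a+1}}\phi\,d\mu\ge\beta tp_a,\qquad\int_{W_{a+1}}\phi^2\,d\mu\lesssim t^2p_a^{2-1/d}.$$
A point $z\in W_{a+1}$ belongs to $U_{a+1}$ with probability $1-(1-\phi)^n\ge n\phi/(1+n\phi)$. The Cauchy–Schwarz inequality, used as in Córdoba's overlap argument [4], gives
$$\mathbb Ep_{a+1}\ge\frac{(n\int\phi)^2}{n\int\phi+n^2\int\phi^2}\gtrsim\min\{\beta^{-10}p_a,\ \beta^2p_a^{1/2}\},$$
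where we used $p_a^{1/d}\ge p_a^{1/2}$. If $p_a\ge\beta t$, it follows that
$$\mathbb Ep_{a+1}\ge2\Lambda\min\{p_a,\beta^5\}\qquad\text{and}\qquad\mathbb Ep_{a+1}\ge\Lambda^3t.$$

The set $U_{a+1}$ is a union of independent random sets, each of measure at most $Ct$. Deleting one of them lowers $\Xi:=p_{a+1}/(Ct)$ by at most 1, and these decrements sum to at most $\Xi$. Such a self-bounding variable satisfies $\mathbb P(\Xi\le\mathbb E\Xi/2)\le e^{-\mathbb E\Xi/8}$ [2, Theorem 6.12]. Hence $p_{a+1}\ge\Lambda\min\{p_a,\beta^5\}$ except with probability $e^{-\Lambda^2}$. Fix $a\equiv3\pmod4$ between $\Lambda/3$ and $\Lambda/2$. If no earlier step fails, then $p_a\ge\beta^5$.

*Closing the walk.* We now have $U_a\subset W_3$. Let $T=S_{a+1}(X_j)\cap\mathbb B(0,\rho)$. For $z'\in U_a$, Lemma 4.1(b) gives $\mu(S_a(z')\cap T)\ge\beta t^2$. Therefore $\int_T\phi\,d\mu\ge\beta^6t^2$. Since $\phi\lesssim t$ and $\mu(T)\lesssim t$, the set $T'=\{z\in T:\phi(z)\ge\beta^7t\}$ has measure at least $\beta^7t$.

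Except with probability $2\exp(-n\beta^7t)$, group $a+1$ has a node $k_{a+1}$ in $T'$, and group $a$ has a node $k_a$ in $U_a\cap S_a(X_{k_{a+1}})$. The definition of the sets $U_a$ traces $k_a$ back to $i$. Appending $k_{a+2}=j$ gives the required walk. ∎

For the rest of §4, the configuration is typical and all arguments are deterministic. Let $i(x)$ be the node nearest to $x$, with ties broken by index. If $(x,y)\in\Sigma$, then (T1) gives $|K(X_{i(x)},X_{i(y)})|\le\rho^4$, so (T3) applies to this pair.

### 4.2 Regularity from one-sided constraints

**Lemma 4.2.** *If $u$ is regular on $M\times M$ and $s_{ij}u(X_i,X_j)\ge-\sigma$ for all $i,j$, where $\sigma\ge0$, then $\|u\|_\Sigma\lesssim\sigma+t$.*

*Proof.* Let $p=(x,y)\in\Sigma$ and $s=\pm1$. The first step of the walk from $i(x)$ to $i(y)$ is a sample pair $q$ within $O(\rho)$ of $p$, with $|K(q)|\le t$ and $su(q)\ge-\sigma$. By (2.3), $su(p)\ge-\sigma-C(\Lambda^{-2}\|u\|_\Sigma+t)$. Use both signs, take the supremum over $p$, and absorb the term in $\|u\|_\Sigma$. ∎

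A *system* is a finite family, indexed by $G$, of functions $\xi_G,\zeta_G:M\times M\to\mathbb R^D$ and $h_G:M\times M\to\mathbb R$ that are regular with a common constant. The number of indices may grow with $N$. For $w:M\to\mathbb R^D$, write
$$\mathcal L_Gw(x,y)=\xi_G(x,y)\cdot w(x)+\zeta_G(x,y)\cdot w(y)+h_G(x,y).$$
The system is *spanning* if, in every unit chart, for every $x\in\mathbb B(0,5)$ and all unit vectors $e\in\mathbb R^d$ and $b\in\mathbb R^D$, there are $G$ and $y\in\Sigma_x$ with
$$|y-x-e|\le\tfrac1{10},\qquad|b\cdot\xi_G(x,y)|\ge c.\tag{4.2}$$

**Lemma 4.3 (Smoothing).** *Given a spanning system and a bounded Borel function $w$, there is a function $v$ with $\|v-w\|_\infty\lesssim\max_G\|\mathcal L_Gw\|_\Sigma$. It is regular, with a constant that depends on $w$ only through a bound for $\|w\|_\infty$.*

*Proof.* Here $\|\cdot\|_\infty$ is the pointwise supremum. Put $\sigma=\max_G\|\mathcal L_Gw\|_\Sigma$, and fix $x$ and $e$ in a unit chart. Apply (4.2) $D$ times, each time with $b$ orthogonal to the vectors already found. This gives pairs $(G_l,y_l)$ such that the vectors $\xi_{G_l}(x,y_l)$ have determinant at least $c^D$ in absolute value.

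Identify $\mathbb R^{d-1}$ with $(y_l-x)^\perp$. Let $y_l(x',\theta)$ be the point of $\Sigma_{x'}$ on the ray from $x'$ in direction $y_l-x+\theta$. This is a regular function of $(x',\theta)$, and the determinant stays bounded below on a neighborhood of $(x,0)$ of constant size. Solving the $D$ equations $\mathcal L_{G_l}w(x',y_l(x',\theta))=O(\sigma)$ for $w(x')$ gives
$$w(x')=\sum_lA_l(x',\theta)\,w(y_l(x',\theta))+a(x',\theta)+O(\sigma),\tag{4.3}$$
where the matrices $A_l$ and the vector $a$ are regular and do not depend on $w$.

Use (4.3) at $x=0$ with $e=e_1$. Use it again at each resulting $y_l$ with $e=e_2$, and substitute. For $x',\theta,\theta'$ in neighborhoods of zero of constant size, we get
$$w(x')=\sum_{l,l'}A_{ll'}(x',\theta,\theta')\,w(z_{ll'}(x',\theta,\theta'))+\tilde a(x',\theta,\theta')+O(\sigma).$$
Up to $O(r)$ in $C^1$, we have $z_{ll'}=x'+\nu(\theta)+\nu'(\theta')$, where $\nu$ and $\nu'$ parametrize the unit sphere near $e_1$ and $e_2$. Their tangent spaces together span $\mathbb R^d$. So $(\theta,\theta')\mapsto z_{ll'}$ is a submersion, with a $d\times d$ minor bounded below.

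Average over $(\theta,\theta')$ against a regular probability density of small constant support. In each term, use $z_{ll'}$ in place of $d$ of the $2d-2$ integration variables. On a ball of constant radius, this yields
$$w(x')=\int R(x',z)\,w(z)\,dz+\bar a(x')+O(\sigma),$$
where $R$ and $\bar a$ are regular and $R$ has bounded support in $z$. Differentiation under the integral shows that the first two terms are regular in $x'$. Patching these local functions with a regular partition of unity gives $v$. ∎

**Proposition 4.2.** *Given a spanning system, suppose that vectors $u_i\in\mathbb R^D$ satisfy $|u_i|\le1$ and*
$$s_{ij}\big[\xi_G(X_i,X_j)\cdot u_i+\zeta_G(X_i,X_j)\cdot u_j+h_G(X_i,X_j)\big]\ge-t\quad\text{for all }i,j,G.\tag{4.4}$$
*Then there is a regular $v$ with $\max_i|u_i-v(X_i)|\lesssim\Lambda t$.*

*Proof.* Define
$$\mathcal N(w)=\max_i|u_i-w(X_i)|+\max_G\|\mathcal L_Gw\|_\Sigma.$$
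Given a regular $v$, put $\Delta_i=u_i-v(X_i)$ and $w(x)=v(x)+\Delta_{i(x)}$. Then $w(X_i)=u_i$ and $\|w-v\|_\infty\le\mathcal N(v)$. We claim that
$$\mathcal N(w)\lesssim\Lambda^{-1}\mathcal N(v)+\Lambda t,\tag{4.5}$$
where the implied constant depends on the regularity constant of $v$.

Fix $G$, a point $(x,y)\in\Sigma$ and a sign $s$, and take the walk from $i(x)$ to $i(y)$ given by (T3). Write its $a$th step as $(k,k')$, where $k$ has even position and $k'$ has odd position. Then $s_{kk'}=(-1)^as$. The bracket in (4.4) for this pair equals
$$\xi_G(X_k,X_{k'})\cdot\Delta_k+\zeta_G(X_k,X_{k'})\cdot\Delta_{k'}+\mathcal L_Gv(X_k,X_{k'}).$$
Move the arguments to $(x,y)$. The first two terms change by $O(\rho\mathcal N(v))$. By (2.3), the third changes by $O(\rho\Lambda^2\mathcal N(v)+t)$. Hence
$$(-1)^as\big[\xi_G(x,y)\cdot\Delta_k+\zeta_G(x,y)\cdot\Delta_{k'}+\mathcal L_Gv(x,y)\big]\ge-C\big(\Lambda^{-2}\mathcal N(v)+t\big).$$
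Sum over $0\le a<\ell$. Each intermediate node occurs in two consecutive steps with opposite signs, and cancels. Since $\ell$ is odd, the left side sums to $s\,\mathcal L_Gw(x,y)$. Using $\ell\le\Lambda$ and both signs $s$ proves (4.5).

Lemma 4.3 now turns $w$ into a regular $v^+$ such that $\|v^+-w\|_\infty$ and $\mathcal N(v^+)$ are both $\lesssim\mathcal N(w)$. We iterate $v\mapsto v^+$, starting from $v=0$, for which $\mathcal N(0)\le C_0$ with $C_0$ constant.

As long as every $w$ produced has $\|w\|_\infty\le3C_0$, all the iterates share one regularity constant. So there is a fixed $C'$ such that, for large $N$, whenever $\mathcal N(v)\ge C'\Lambda t$,
$$\mathcal N(v^+)\le\tfrac12\mathcal N(v),\qquad\|v^+-w\|_\infty\le\tfrac12\mathcal N(v).$$
Each round thus moves the function by at most $\frac32\mathcal N(v)$, and these amounts sum to at most $3C_0$. The bound on $w$ therefore persists by induction, and the iteration reaches $\mathcal N(v)<C'\Lambda t$. ∎

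### 4.3 The algorithm

**Stage 1: coarse features.** Let $J_0(s)$ be the Jaccard similarity of two Euclidean unit balls whose centers are at distance $s$. It decreases from 1 to 0 on $[0,2]$, with $J_0'<0$ on $(0,2)$. Fix a regular nondecreasing $\chi$ that equals 0 below $J_0(7/4)$, equals 1 above $J_0(1/4)$, and has positive derivative on $[J_0(3/2),J_0(1/2)]$. The next lemma is proved in §A.3.

**Lemma 4.4.** *We have $J(x,z)=J_0(d_g(x,z)/r)+O(r)$. If $z_1,\dots,z_D$ are $r/200$-separated and $r/50$-dense, then $\Phi=(\chi(J(\cdot,z_l)))_{l\le D}$ is a regular embedding.*

Greedily choose a maximal set of landmark nodes whose pairwise similarities $\hat J$ are at most $J_0(1/100)$. By (T1), (T2) and the first assertion of the lemma, their positions are $r/200$-separated and $r/50$-dense. Let $Y_i$ list the values $\chi(\hat J_{ik})$ over the landmarks $k$. By (T2),
$$|Y_i-\Phi(X_i)|\le\tau.\tag{4.6}$$

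**Stage 2: connection rules.** Define the margins $q_{ij}=\min\{|Y_j-Y_k|:s_{ik}\ne s_{ij}\}$. By (2.2), (2.4), (T1) and (4.6), there are constants $c_1,C_1$ with
$$c_1|K(X_i,X_j)|-\Lambda^{-2}\le q_{ij}\le C_1|K(X_i,X_j)|+\Lambda^{-2}.\tag{4.7}$$
For a large constant $A$, let $\mathcal C$ be the polytope of all $G\in\mathcal P_A$, in $2D$ variables, such that
$$s_{ij}G(Y_i,Y_j)\ge\max\{-\Lambda\tau,\ q_{ij}-\Lambda^{-1}\}\quad\text{for all }i,j.\tag{4.8}$$
For each pair $(i,j)$ and each $b$ in a $\Lambda^{-1}$-net of the unit sphere of $\mathbb R^D$, find a member of $\mathcal C$ that maximizes $b\cdot\nabla_1G(Y_i,Y_j)$. Here $\nabla_1$ is the gradient in the first $D$ variables. Let $\mathcal G$ be the set of these maximizers, and put
$$(\xi_G,\zeta_G)(x,y)=\nabla G(\Phi(x),\Phi(y)).$$

*The polytope $\mathcal C$ is nonempty, and $\mathcal G$ satisfies (4.2).* For a unit vector $b$, let $G_b$ be the polynomial that Lemma 2.2 assigns to
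$$(Y,Y')\mapsto C_1K(\Phi^{-1}\pi Y,\Phi^{-1}\pi Y')+b\cdot(Y-\pi Y).$$
Then $G_b(Y_i,Y_j)=C_1K(X_i,X_j)+O(\tau)$. By (4.7), $G_b\in\mathcal C$ when $A$ is large enough.

Now take $x,e,b$ as in (4.2). Write $b=d\Phi_x(\nu)+b^\perp$, with $b^\perp$ normal to $\Phi(M)$. Then
$$b\cdot\nabla_1G_{\pm b}(\Phi(x),\Phi(y))=C_1\,d_xK(\nu)\pm|b^\perp|^2+O(N^{-5}).$$
On $\Sigma_x$ we have $\nabla_xK=2(y-x)+O(r)$, and the directions allowed in (4.2) fill a spherical cap. So some allowed $y$ has $|d_xK(\nu)|\gtrsim|\nu|$. For one of the two signs, the displayed quantity then has absolute value $\gtrsim|\nu|+|b^\perp|^2\gtrsim1$.

Take the pair $(i(x),i(y))$ and the net vector nearest to $b$ or $-b$, according to the sign of this quantity. Members of $\mathcal C$ have bounded second derivatives, so the corresponding maximizer does at least as well at $(x,y)$, up to $o(1)$. This proves (4.2).

**Stage 3: joint correction.** For a large constant $A'$, find vectors $Z_i\in\mathbb R^D$ and polynomials $H_G\in\mathcal P_{A'}$, for $G\in\mathcal G$, subject to the following linear constraints:

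1. $|Z_i-Y_i|_\infty\le\tau$ for all $i$;
2. $|H_G|\le\Lambda^2\tau$ on a grid of mesh $\Lambda^{-3}$ in the period cube;
3. for all $i,j,G$,
$$s_{ij}\big[(G+H_G)(Y_i,Y_j)+\nabla G(Y_i,Y_j)\cdot(Z_i-Y_i,Z_j-Y_j)\big]\ge-t/2.\tag{4.9}$$

The algorithm outputs the $Z_i$. If any stage fails, it outputs zeros.

By Bernstein's inequality, constraint 2 implies $\|H_G\|_\infty\le2\Lambda^2\tau$ and $\|\nabla H_G\|_\infty\lesssim\Lambda^4\tau$. Put $u_i=Z_i-\Phi(X_i)=O(\tau)$ and $h_G=(G+H_G)\circ(\Phi\times\Phi)$. Taylor's formula shows that the bracket in (4.9) differs from the bracket in (4.4) by
$$O(\Lambda^4\tau^2)=O(\Lambda^6/N)=o(t).\tag{4.10}$$

*The program is feasible.* Take $Z_i=\Phi(X_i)$. For $G\in\mathcal G$, let $\Gamma=G\circ(\Phi\times\Phi)$, and write $\Gamma=\Gamma^\Sigma+\omega K$. By (4.6) and (4.8), $s_{ij}\Gamma(X_i,X_j)\ge-2\Lambda\tau$. Lemma 4.2 gives $\|\Gamma^\Sigma\|_\infty\lesssim\Lambda\tau$.

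The margin condition in (4.8), together with (4.7), now gives $\omega|K|\ge c_1|K|-2/\Lambda$ at every sample pair. Thus $\omega\ge c_1/2$ at the sample pairs with $|K|\ge4/(c_1\Lambda)$. These pairs are $O(1/\Lambda)$-dense in $M\times M$, and $\omega$ has bounded gradient, so $\omega\ge0$ everywhere.

Let $H_G$ be the polynomial extension of $-\Gamma^\Sigma$. It lies in $\mathcal P_{A'}$ for large $A'$ and satisfies constraint 2. Moreover $h_G=\omega K+O(N^{-5})$, so $s_{ij}h_G(X_i,X_j)\ge-O(N^{-5})$. By (4.10), constraint 3 holds.

*Every solution is smooth.* By (4.10), any solution satisfies (4.4) for a spanning system. Proposition 4.2 gives a regular $v$ with $|u_i-v(X_i)|\lesssim\Lambda t$. In particular $|v(X_i)|\lesssim\tau$, and Lemma 2.1 gives $\|v\|_{C^1}\lesssim\Lambda^2\tau=o(1)$. So $\Psi=\Phi+v$ is a regular embedding, with the constants in (2.4) changed by at most a factor 2. We have shown that, for every typical configuration,
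$$\max_i|Z_i-\Psi(X_i)|\lesssim\Lambda t.\tag{4.11}$$

The algorithm solves polynomially many linear programs of polynomial size. The exhibited solutions satisfy the data-dependent constraints with slack at least $N^{-2}$, and the maximizers are needed only up to $o(1)$. Rounding the coefficients to polynomially many bits is therefore harmless. Proposition 4.1 and (4.11) prove Theorem 3.1. ∎

## 5 Proof of Theorem 3.2

Choose $\kappa\in(1,2)$ with $\kappa(d+\eta/2)<d+\eta$, and compute the $Z_i$. For a large constant $A''$, find by linear programming a $P\in\mathcal P_{A''}$ that minimizes
$$\max_{i\le m}|P(Z_i)-f(X_i)|$$
to within $N^{-2}$. Output $\hat f_i=P(Z_i)$.

Suppose the sample is typical. By (4.11), the polynomial extension of $f$ with respect to $\Psi$ achieves the value $O(\Lambda t)$. Hence the regular function $P\circ\Psi-f$ is $O(\Lambda t)$ at $X_1,\dots,X_m$.

Let $h=m^{-1/(d+\eta/2)}$. The labeled points are $h$-dense except with probability $Ch^{-d}\exp(-cmh^d)\le Ce^{-m^c}$. On this event, Lemma 2.1(a) gives
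$$\|P\circ\Psi-f\|_\infty\lesssim\Lambda t+\exp(-ch^{-1/\kappa})\lesssim\Lambda t+\exp\big(-2m^{1/(d+\eta)}\big).$$
Finally, $|P(Z_i)-P(\Psi(X_i))|\lesssim\Lambda t$ for all $i$. Neither event depends on $f$. ∎

## 6 Proof of Theorem 3.3

The estimator returns any $B$-bounded geodesic model $(M',g',\mu')$, together with a typical configuration $X'$, that produces the observed graph. If there is none, its output is arbitrary. Suppose the true configuration is typical, so that such a choice exists. Put $\delta=\Lambda^3t=o(\delta_N)$.

### 6.1 Matching the two manifolds

The algorithm of §4.3 sees only the graph. Applying (4.11) to both models gives regular embeddings $\Psi,\Psi'$ with $|\Psi(X_i)-\Psi'(X_i')|\lesssim\Lambda t$. By (T1), $\Psi(M)$ lies within $o(1)$ of $\Psi'(M')$. So
$$F=\Psi'^{-1}\circ\pi'\circ\Psi$$
is well defined and regular, where $\pi'$ is the projection onto $\Psi'(M')$. It satisfies $d_{g'}(F(X_i),X_i')\lesssim\Lambda t$.

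The regular map $\Psi'\circ F-\Psi$ is $O(\Lambda t)$ at the nodes, so it is $O(\delta)$ in $C^1$ by Lemma 2.1. By (2.4), $F$ is an injective local diffeomorphism. It is onto because $M$ is compact and $M'$ is connected. Also by (2.4), the metric $\tilde g=F^*g'$ satisfies
$$C_d^{-1}g\le\tilde g\le C_dg.\tag{6.1}$$

Let $\tilde K=K'\circ(F\times F)$, where $K'$ belongs to the second model. The two graphs agree, so $s_{ij}\tilde K(X_i,X_j)\ge-C\Lambda t$. Lemmas 4.2 and 2.1 give $\tilde K=\tilde K^\Sigma+\omega K$ with $\|\tilde K^\Sigma\|_{C^1}\lesssim\delta$. In terms of the distance functions and their differentials on $M\times M$,
$$d_{\tilde g}=r+O(\delta),\qquad\mathrm d(d_{\tilde g})=\omega\,\mathrm d(d_g)+O(\delta)\qquad\text{on }\Sigma.\tag{6.2}$$

### 6.2 One distance determines the metric

Define a positive $g$-symmetric endomorphism $\mathbf T$ by $\tilde g(\mathbf T\nu,\cdot)=g(\nu,\cdot)$. For a $g$-unit tangent vector $\nu$, let $\psi(\nu)=g(\mathbf T\nu,\nu)$. This is the squared $\tilde g$-norm of the covector $g(\nu,\cdot)$.

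Let $\gamma$ be a unit-speed $g$-geodesic. Since $r$ is small, $(\gamma(0),\gamma(r))\in\Sigma$. The two partial differentials of $d_g$ at this pair are $-g(\dot\gamma(0),\cdot)$ and $g(\dot\gamma(r),\cdot)$. The two partial differentials of $d_{\tilde g}$ both have $\tilde g$-norm 1. So (6.1) and (6.2) give
$$\psi(\dot\gamma(r))=\psi(\dot\gamma(0))+O(\delta).\tag{6.3}$$

Let $1+\alpha$ be the largest eigenvalue of $\mathbf T$ or $\mathbf T^{-1}$ anywhere on $M$. By (6.1), $0\le\alpha\le C_d$. The argument so far applies equally to $F^{-1}$, with the models exchanged. We may therefore assume that $\psi(\dot\gamma(0))=1+\alpha$ for some $\gamma$. Since $\|\mathbf T-\mathrm{Id}\|\le\alpha$, unit vectors at a common point satisfy
$$|\psi(\nu)-\psi(\nu')|\le2\alpha|\nu-\nu'|,\qquad\psi(-\nu)=\psi(\nu).\tag{6.4}$$

We next show that $\psi$ stays nearly maximal along $\gamma$. Let $R$ be a large integer depending only on $d$, and put $\lambda=R^{-1/3}$. Work in the unit chart for the radius $Rr$, centered at $x=\gamma(0)$. Decrease $r_0$ so that Lemma 4.1 holds at this radius and the chart errors $O(Rr)$ are below $\lambda$.

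Fix $s\in[0,r]$, and put $x'=\gamma(s)$ and $y=\gamma(Rr)$. Then $|x'|\le2\lambda^3$. Choose $x^*$ with $|x^*|=\lambda$ and $d_g(x^*,y)=Rr$. Apply Lemma 4.1(b) with centers $x^*,x'$, base point $y$ and $I=I'=\{0\}$. It gives $y'$ with $|y'-y|\le\lambda$ and
$$d_g(y',x^*)=d_g(y',x')=Rr.$$
The broken geodesic $x\to y\to x^*\to y'\to x'$ has four legs of length $Rr$. Up to sign, their directions are within $C_d\lambda$ of $\dot\gamma(0)$ in the chart, and so is $\dot\gamma(s)$. Apply (6.3) $R$ times along each leg, and (6.4) at each corner and at $x'$. We obtain
$$\psi(\dot\gamma(s))\ge1+\alpha-C_d\lambda\alpha-C\delta\qquad(0\le s\le r).$$

The spectrum of $\mathbf T$ lies in $[(1+\alpha)^{-1},1+\alpha]$, so $\mathbf T+\mathbf T^{-1}\le(1+\alpha)+(1+\alpha)^{-1}$. Therefore
$$\tilde g(\dot\gamma,\dot\gamma)=g(\mathbf T^{-1}\dot\gamma,\dot\gamma)\le\frac1{1+\alpha}+C_d\lambda\alpha+C\delta\qquad\text{on }[0,r].$$
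By (6.2), the $\tilde g$-length of this segment is at least $r-O(\delta)$. Hence
$$\frac\alpha{1+\alpha}\le C_d\lambda\alpha+C\delta.$$
Since $\alpha\le C_d$, choosing $R$ large in terms of $d$ gives $\alpha\lesssim\delta$.

This proves the comparison of metrics. The claim about distances follows because the diameter is bounded. The claim about eigenvalues follows from the min–max principle, since Rayleigh quotients for $g$ and $\tilde g$ differ by a factor $1+O(\delta)$. ∎

## 7 Discussion

The polylogarithmic sample count that [16] obtains on a known lattice persists, up to an arbitrarily small loss in the exponent, on an unknown analytic manifold observed only through an unweighted graph. The attainable accuracy is $1/N$ up to logarithms. The information responsible for this rate lies in the pairs closest to the connection threshold.

The theorems assume a fixed radius, noiseless edges and labels, and a manifold without boundary. We have not optimized the power of the logarithm or the running time. We have also not shown that a GNN with polylogarithmically many weights attains the rate, since our refinement uses linear programming. That question remains open, as does the optimal dependence on a shrinking radius when the geometry is unknown.

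## Appendix A

### A.1 Proofs of Lemmas 2.1 and 2.2

A regular periodic function has Fourier coefficients bounded by $C\exp(-c|k|^{1/\kappa})$. Its partial sum $P_n$ of degree $n$ is therefore within $C\exp(-cn^{1/\kappa})$ of it in $C^2$. Bernstein's inequality gives $\|\nabla P_n\|_\infty\lesssim n\|P_n\|_\infty$.

For Lemma 2.1, multiply $u$ by a cutoff in each chart and periodize. In (a), the resulting function is bounded by $\sup_S|u|$ on a $Ch$-dense set. With $n=\lfloor c/h\rfloor$, Bernstein's inequality shows that $\|P_n\|_\infty$ is at most twice the supremum of $|P_n|$ on that set, and (a) follows. For (b), take $n=\lceil\Lambda^{1+\kappa/2}\rceil$. Then $n=o(\Lambda^2)$ and $n^{1/\kappa}/\Lambda\to\infty$.

For (c), let $\Theta_s$ be the flow of $V=\nabla K/|\nabla K|^2$, which is analytic with uniform bounds near $\Sigma$. The map $q\mapsto\Theta_{-K(q)}q$ retracts a neighborhood onto $\Sigma$. Let $u^\Sigma$ be the composition of $u$ with this retraction, multiplied by a cutoff that equals 1 near $\Sigma$. There,
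$$\omega(q)=\int_0^1(Vu)(\Theta_{-sK(q)}q)\,ds,$$
which is regular. Elsewhere, $\omega=(u-u^\Sigma)/K$ has a denominator bounded away from zero. Applying (b) to $u^\Sigma$ gives (2.3).

For Lemma 2.2, condition (2.4) and the $C^2$ bound show that the distance from $\Phi(x')$ to the tangent plane at $\Phi(x)$ is $\lesssim|\Phi(x')-\Phi(x)|^2$. So $\Phi(M)$ has reach $\gtrsim1$, and $\pi$ is regular by the implicit function theorem. Now cut off $u$, periodize, and truncate the Fourier series at degree $\Lambda^2$. ∎

### A.2 Proof of Lemma 4.1

Let $Q=(K(\cdot,y)-K(\cdot,y'))/\lambda$ and $e=(y-y')/\lambda$. By (2.1), near $\Sigma_y$ the pair $(K(\cdot,y),Q)$ is within $O(r)$ in $C^2$ of
$$x\mapsto\Big(1-|x-y|^2,\ 2e\cdot\big(x-\tfrac{y+y'}2\big)\Big),$$
uniformly in $\lambda$. Wherever both components are small, their gradients are nearly orthogonal and have length close to 2. Near such a point, the pair extends to a $C_d$-bi-Lipschitz coordinate system on a ball whose radius depends only on $d$. In these coordinates, $\Omega$ is the product of $\mathbb R^{d-2}$ with a parallelogram of area $|I||I'|/\lambda$.

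In (a), both components are small on $\Omega$, and $C_d$ such balls cover $\Omega$. In (b), both are small at $x_0$. If $c_d$ is small enough, the image of $\mathbb B(x_0,\lambda/2)$ contains the product of the whole parallelogram with a $(d-2)$-cube of side comparable to $\lambda$. ∎

### A.3 Proof of Lemma 4.4

In a unit chart, $V_x$ lies between the balls of radii $1\pm O(r)$ about $x$, and the density is constant up to a factor $1+O(r)$. This gives the first assertion. In particular, $\chi(J(x,z))$ is locally constant unless $1/5\le|x-z|\le9/5$.

In that range, $\Sigma_x$ and $\Sigma_z$ meet transversally, with angle bounded below. Split the integral defining $\mu(V_x\cap V_z)$ by a fine regular partition of unity in the integration variable $y$. On each piece, use as coordinates those of $K(x,y)$ and $K(z,y)$ that are close to zero there. Locally in $x$, the domain of integration becomes a fixed quadrant, half-space or full space, and the integrand is regular in $x$. The same applies to $\mu(V_x)$. Thus $\chi(J(\cdot,z))$ is regular. The same formulas and (2.1) show that it is within $O(r)$ in $C^1$ of $\chi(J_0(|\cdot-z|))$.

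Separation of the landmarks gives $D\lesssim1$. It also shows that at most $C_d$ coordinates of $\Phi$ vary near any point, so $|d\Phi|\le C_d/r$.

For the lower bound in (2.4), take $x\ne x'$ and use the unit chart at $x$. If $|x-x'|\le10$, let $e=(x'-x)/|x'-x|$ and choose a landmark $z$ within $1/40$ of $x-e$. When $|x-x'|\le1/5$, the corresponding coordinate has derivative at most $-c_d$ along the segment from $x$ to $x'$. When $1/5<|x-x'|\le10$, we have $|x-z|\in[0.97,1.03]$ and $|x'-z|\ge1.17$, so its two values differ by at least $c_d$. For any more distant $x'$, a landmark near $x$ gives the values 1 and 0. ∎

### A.4 Proof of Theorem 3.4

(a) Take finitely many disjoint coordinate cubes of total measure at least $0.99$, and divide them into cells of side comparable to $\epsilon/N$, where $\epsilon$ is a small constant. Reveal $X_1,\dots,X_{N-1}$ and the cell containing $X_N$. By (2.2), this cell meets some $\Sigma_{X_i}$ with $i<N$ with probability at most $C\epsilon\le0.1$. Otherwise, the revealed data determine the graph and the labels, while $X_N$ is still nearly uniform in its cell.

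Since $f$ is analytic and nonconstant, $\nabla f\ne0$ almost everywhere. So for large $N$, with probability at least $0.9$, the point $X_N$ lies in a cell on which $\nabla f$ is nearly constant and bounded below by a constant depending on $f$ and the model. On such a cell, $f(X_N)$ falls within $c_0/N$ of any given number with probability at most $0.1$, provided $c_0$ is small. This proves the claim for $f$. The same argument applies to $d_g(X_1,\cdot)$, which is smooth with unit gradient outside a closed null set.

(b) On $\mathbb R^d/2\pi\mathbb Z^d$, consider the real trigonometric polynomials of degree at most $n=\lceil m^{1/d}\rceil$ in each variable. This space has dimension at least $2m$. Draw $p$ uniformly from its unit sphere in $L^2(\mu)$. Since $|\partial^\alpha p|\le n^{|\alpha|}(2n+1)^{d/2}$ and $n^{|\alpha|}\le e^{dn}\alpha!$, the function $f=e^{-C_dn}p$ is $1$-analytic.

Write $p=p_0+p_1$, where $p_1$ is the orthogonal projection onto the polynomials that vanish at $X_1,\dots,X_m$. Then $\mathbb E\|p_1\|_2^2\ge1/2$, so $\|p_1\|_2\ge1/2$ with probability at least $1/3$. In that case, (T1) and Bernstein's inequality give $\max_i|p_1(X_i)|\ge1/4$.

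Given the sample, the reflection $p\mapsto p_0-p_1$ preserves both the law of $p$ and the observed data. The estimator must err by at least $e^{-C_dn}/4$ on one of the two functions. It therefore does so with probability at least $1/6-o(1)$, and averaging over $p$ yields a fixed $f$ as claimed. ∎
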